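# No Adaptive Policy Attains the Burnetas–Katehakis Bound throughout the Bounded Noise Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter samples sequentially from $m\ge2$ populations. By the bound of Burnetas and Katehakis, the regret of a uniformly fast convergent policy is asymptotically at least $M(\theta)\log n$. We study when one policy can attain this bound at every $\theta$. (i) Suppose it is known only that each observation lies within distance 1 of its mean. Then for every uniformly fast convergent policy and every $C$ there is a $\theta$ with $M(\theta)=0$ at which the regret exceeds $C\log n$ for all large $n$. For $m\ge3$ this model has no asymptotically optimal policy. For inferior populations with bounded densities we give a stronger, policy-dependent lower bound and show that it is sharp. (ii) Suppose the parameter spaces are $\sigma$-compact, the laws are continuous in total variation, and their first absolute moments are continuous. Then a finite $M$ is attained everywhere if and only if it is a pointwise limit of continuous functions, and in that case an index policy attains it. This criterion can fail with one real parameter per population.

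## 1. INTRODUCTION

For $a=1,\dots,m$, let $Y_{a1},Y_{a2},\dots$ be i.i.d. rewards whose law depends on an unknown element $\theta_a$ of a known set $\Theta_a$. One population is sampled in each period. The regret $R_n$ is the expected reward lost during the first $n$ periods through not knowing which mean is largest. A policy is uniformly fast convergent (UF) if $R_n=o(n^\alpha)$ for all $\theta$ and all $\alpha>0$.

Extending the work of Lai and Robbins [10], Burnetas and Katehakis [2] proved that a UF policy samples an inferior population $a$ at least $(1+o(1))\log n/K_a(\theta)$ times in expectation. Here $K_a(\theta)$ is the least Kullback–Leibler information from $\theta_a$ to a parameter whose mean exceeds the best mean $\mu^*$. This gives a lower bound $M(\theta)\log n$ on the regret.

They also gave index policies designed to attain the bound under three conditions, A1–A3. Their analysis works at the level $\mu^*-\varepsilon$ and then lets $\varepsilon\to0$, so it uses left continuity of the information as a function of the level. Condition A1 imposes this in one boundary case, and their Example 1 is a model that it excludes. We ask whether a failure of such continuity is an obstacle only for their analysis or for all policies.

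The bound has since been attained for bounded rewards [9], normal laws with unknown variances [4], uniform laws [5], and laws with a known moment bound [1]; see also [3]. The closest work is that of Ramdas [12]. For models with positive information numbers, he shows that the bound is attained everywhere exactly when a certain two-sample asymptotic e-process exists, or equivalently a suitable countable family of tests. He verifies this for countable classes. He also constructs an infinite-dimensional class on a countable alphabet in which, by Baire's theorem, the normalized sample counts cannot converge to the bound everywhere.

This paper adds the following results.

(a) The lower bound remains true, in every model, when the information is smoothed over small total variation neighborhoods whose radii depend on the policy; see Theorem 1(1).

(b) As a consequence, no policy attains the bound of [2] throughout two standard models: noise bounded by 1, and symmetric laws on $[0,1]$. The regret can be of order $\log n$ for *all* large $n$ although $M(\theta)=0$. For bounded noise and bounded densities we find the sharp constant. With bounded noise, a policy that is asymptotically optimal in the sense of [2] exists for two populations, but not for three or more; see Theorem 2.

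(c) In $\sigma$-compact models satisfying the continuity conditions C1 and C2 below, the category obstruction of [12] is the only one. A finite $M$ is attained everywhere if and only if it is of Baire class one. This criterion involves the function $M$ alone.

(d) In the same models, a deflated form of the index of [2] gives a complete class. One such index policy matches the upper asymptotic sampling rates of any given UF policy, for all parameters and inferior populations at once.

(e) The criterion holds in Example 1 of [2], but fails in a model with one real parameter per population.

The bad parameters in (b) depend on the policy. Theorem 1(2) shows that this is unavoidable.

Several ideas come from earlier work. We use the change of measure inequality of [8] and the duality of [9]. Our policies share with those of [12] the use of clipped means, forced sampling, and a slowly growing set of alternatives. The necessity half of (c) is the argument of [12], and the example in (e) adapts its contrast between finite and infinite supports. Countable unions of closed sets play a similar role in the criterion of Dembo and Peres [6] for hypothesis testing. For boundary parameters in structured allocation problems, see [11].

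## 2. THE SAMPLING MODEL

### 2.1. Policies

Population $a$ has a Borel law $P_{\theta_a}$ on $\mathbb R$ with finite mean $\mu_a(\theta_a)$, and all the $Y_{aj}$ are independent. Put $\Theta=\Theta_1\times\dots\times\Theta_m$. At each time $t=0,1,\dots$ a policy $\pi$ selects a population, using the past and possibly independent randomization. The $j$th selection of $a$ yields $Y_{aj}$. Let $T_n(a)$ be the number of selections of $a$ before time $n$.

Expectation is denoted by $E^\pi_\theta$. When the other populations are held fixed, $E_P^\pi$ denotes expectation when population $a$ has law $P$, which need not belong to the model. Let $\|P-Q\|=\sup_B|P(B)-Q(B)|$. Coupling the first $n$ observations of population $a$ gives, for every $b$,

$$|E^\pi_PT_n(b)-E^\pi_QT_n(b)|\le n^2\|P-Q\|.\tag{2.1}$$

### 2.2. Information Quantities

Let $I(P,Q)$ be the Kullback–Leibler information, equal to $\infty$ unless $P\ll Q$. We write parameters in place of their laws when convenient. Define

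1. $\mu^*(\theta)=\max_a\mu_a(\theta_a)$ and $\Delta_a(\theta)=\mu^*(\theta)-\mu_a(\theta_a)$. Population $a$ is *inferior* if $\Delta_a>0$.
2. $K_a(\theta)=\inf\{I(\theta_a,\theta'):\theta'\in\Theta_a,\ \mu_a(\theta')>\mu^*(\theta)\}$.
3. $M_a=\Delta_a/K_a$ for inferior $a$, $M_a=0$ otherwise, and $M=\sum_aM_a$.

Here $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

The Donsker–Varadhan formula [7, Lemma 1.4.3] states that $I(P,Q)$ is the supremum of $\int h\,dP-\log\int e^h\,dQ$ over bounded continuous $h$. Each such $h$ is a bounded pointwise limit of bounded continuous piecewise linear functions with finitely many vertices, all rational. List these functions as $h_1,h_2,\dots$, inserting zero functions so that $|h_l|\le l^{1/8}$. Then

$$I(P,Q)=\sup_l\Big\{\int h_l\,dP-\log\int e^{h_l}\,dQ\Big\}.\tag{2.2}$$

### 2.3. Optimality Criteria

The regret is $R_n^\pi(\theta)=\sum_a\Delta_a(\theta)E_\theta^\pi T_n(a)$. The bound of [2] states that for every UF policy and every inferior $a$,

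$$\liminf_{n\to\infty}E^\pi_\theta T_n(a)/\log n\ge1/K_a(\theta).\tag{2.3}$$

A policy *attains the bound at* $\theta$ if it is UF and $R_n^\pi(\theta)/\log n\to M(\theta)$. As in [2], a UF policy $\pi^0$ has *uniformly maximal convergence rate* (UM) if $\limsup_nR_n^{\pi^0}(\theta)/R_n^\pi(\theta)\le1$ for every UF policy $\pi$ and every $\theta$ with $M(\theta)>0$. This is what we mean by asymptotically optimal.

## 3. THE MAIN THEOREM

We first define the indices. Write $\Theta_a$ as an increasing union of sets $\Theta_a^{(k)}$, which are taken to be compact under Condition C1 below. Let $\tilde Y_{aj}$ be the average of $Y_{a1},\dots,Y_{aj}$ after each is clipped to $[-j^{1/8},j^{1/8}]$. For $\theta'\in\Theta_a$ put

$$\Lambda_{aj}(\theta')=\max_{l\le j}\Big\{\sum_{i=1}^jh_l(Y_{ai})-j\log\int e^{h_l}\,dP_{\theta'}\Big\}.$$

Let $\ell_t=\log(t+3)$ and $L_t=\ell_t+10\log\ell_t$. Given a sequence $s=(s_j)$ of positive integers tending to infinity, set

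$$u_a(t,j)=\sup\{\mu_a(\theta'):\theta'\in\Theta_a^{(s_j)},\ \Lambda_{aj}(\theta')<L_t\},$$

with $\sup\emptyset=-\infty$. For $j=T_t(a)$ define

$$U_a(t)=\begin{cases}\infty,&j\le\ell_t^{1/2},\\ \max\{\tilde Y_{aj}+1/s_j,\ u_a(t,j)-1/s_j\},&\ell_t^{1/2}<j<\ell_t^4,\\ \tilde Y_{aj}+1/s_j,&j\ge\ell_t^4.\end{cases}\tag{3.1}$$

The policy $\pi^s$ selects a population with the largest index, breaking ties in any way.

*Remark 1.* The quantity $u_a$ has the form of the index in [2]. Subtracting $1/s_j$ disregards alternatives that beat $\mu^*$ by less than this amount. The term $\tilde Y_{aj}+1/s_j$ keeps the index of an optimal population strictly above $\mu^*$ with high probability. Together they replace the passage to the limit $\varepsilon\to0$. Under C1 the supremum defining $u_a$ may be taken over a countable dense set, so it is measurable.

*Remark 2.* A statement holds for *all sufficiently slow* $s$ if there is a sequence $\sigma_j\to\infty$ such that it holds whenever $s_j\le\sigma_j$ for all large $j$. Countably many such statements hold simultaneously for all sufficiently slow $s$. Indeed, given sequences $\sigma^{(i)}$, choose $J_1<J_2<\cdots$ with $\sigma_j^{(i)}\ge k$ for $i\le k$ and $j\ge J_k$, and put $\sigma_j=k$ for $J_k\le j<J_{k+1}$.

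Each of the following conditions refers to all the populations.

**Condition C1.** $\Theta_a$ is a $\sigma$-compact metric space. The map $\theta_a\mapsto\int h\,dP_{\theta_a}$ is continuous for every bounded continuous $h$ and for $h(y)=|y|$.

**Condition C2.** The map $\theta_a\mapsto P_{\theta_a}$ is continuous in total variation.

**Condition C3.** $\Theta_a$ is a countable union of compact sets, on each of which $I(\cdot,\theta')$ is a continuous $[0,\infty]$-valued function for every $\theta'\in\Theta_a$.

*Remark 3.* (a) By Scheffé's lemma, C1 and C2 hold if $\Theta_a$ is an $F_\sigma$ subset of a Euclidean space and the densities and first absolute moments are continuous in the parameter.

(b) Under C1, $\int(|y|-c)^+dP_{\theta_a}$ is continuous in $\theta_a$. By Dini's theorem it tends to zero uniformly on compact sets as $c\to\infty$. In particular the means are continuous.

(c) Under C1 the $\sigma$-compact subsets of $\Theta$ include all open and all closed sets. They are stable under countable unions and finite intersections.

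**THEOREM 1.** (1) *In any model, fix $a$ and the parameters of the other populations, and let $x$ be the largest of their means. Let $A_1,A_2,\dots$ be finite subsets of $\{\theta'\in\Theta_a:\mu_a(\theta')>x\}$. For every UF policy $\pi$ there are positive numbers $\eta_k\to0$ such that, for every law $P$,*

$$\liminf_n\frac{E_P^\pi T_n(a)}{\log n}\ge\frac1{\limsup_kK^{(k)}(P)},\qquad\limsup_n\frac{E_P^\pi T_n(a)}{\log n}\ge\frac1{\liminf_kK^{(k)}(P)},$$

*where*

$$K^{(k)}(P)=\inf\{I(P',\theta'):\theta'\in A_k,\ \|P'-P\|\le\eta_k\}.$$

(2) *Assume C1.*

- (a) *Given a Borel probability measure on $\Theta$, for all sufficiently slow $s$ the policy $\pi^s$ attains the bound at almost every $\theta$. In particular, the bound can be attained at any prescribed $\theta$.*
- (b) *If C3 holds, then for all sufficiently slow $s$ the policy $\pi^s$ attains the bound at every $\theta$.*

(3) *Assume C1 and C2.*

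- (a) *Let $\pi$ be UF. For all sufficiently slow $s$, the policy $\pi^s$ is UF and, for every $\theta$ and every inferior $a$,*
$$\limsup_nE_\theta^{\pi^s}T_n(a)/\log n\le\limsup_nE_\theta^\pi T_n(a)/\log n.$$
- (b) *Let $S\subset\Theta$ be $\sigma$-compact, with $M<\infty$ on $S$. Some policy attains the bound at every point of $S$ if and only if $M|_S$ is of Baire class one, that is, a pointwise limit of continuous functions on $S$. In that case $\pi^s$ does so for all sufficiently slow $s$.*
- (c) *If $M<\infty$ on $\Theta$, a UM policy exists if and only if the restriction of $M$ to $\{M>0\}$ is of Baire class one.*

*Proof.* Part (1) follows from Proposition 1 below, by letting $n\to\infty$ through all integers or through a subsequence of the $N_k$. Taking $A_k=\{\theta'\}$ for all $k$ and then varying $\theta'$ also proves (2.3) in the present generality.

The other parts use Proposition 2 and Remark 2. Throughout, $r$ ranges over the positive rationals.

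We first note that $\{K_a<v\}$ is $\sigma$-compact for each finite $v>0$. By (2.2) and C1, $I$ is jointly lower semicontinuous. Hence, with $\Theta^{(k)}=\prod_b\Theta_b^{(k)}$, the sets

$$\{(\theta,\theta')\in\Theta^{(k)}\times\Theta_a^{(k)}:\mu_a(\theta')\ge\mu^*(\theta)+1/k,\ I(\theta_a,\theta')\le v-1/k\}$$

are compact, and $\{K_a<v\}$ is the union of their projections. It follows that $\{M_a>q\}$ is $\sigma$-compact for each real $q$. For $q<0$ it is $\Theta$. For $q\ge0$ it is the union, over rational $v>0$, of $\{K_a<v\}\cap\{\Delta_a>qv\}$.

For (2a), the Borel set $\{K_a\ge r\}$ contains, by inner regularity, a $\sigma$-compact set of the same measure. Apply Proposition 2 to all these sets. Outside a null set we obtain

$$\limsup_nE_\theta^{\pi^s}T_n(a)/\log n\le1/K_a(\theta)\quad\text{for all inferior }a.\tag{3.2}$$

Together with (2.3), this says that the bound is attained.

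For (2b), let $C$ be one of the compact sets in C3. The set

$$\{\theta_a\in C,\ K_a(\theta)\ge r\}=\bigcap_{\theta'\in\Theta_a}\{\theta_a\in C:\ \mu^*(\theta)\ge\mu_a(\theta')\text{ or }I(\theta_a,\theta')\ge r\}$$

is closed in $\Theta$. So $\{K_a\ge r\}$ is $\sigma$-compact, and (3.2) holds everywhere.

For (3a), $E^\pi_\theta T_n(a)$ is continuous in $\theta$ by C2 and (2.1). Hence

$$F_{a,r,N}=\{\theta:\Delta_a(\theta)>0,\ E_\theta^\pi T_n(a)\le r^{-1}\log n\text{ for all }n\ge N\}$$

is $\sigma$-compact, and $K_a\ge r$ on it by (2.3). Apply Proposition 2 to all these sets. If the upper limit for $\pi$ at $\theta$ is less than $1/r$, then $\theta$ lies in some $F_{a,r,N}$. So the upper limit for $\pi^s$ is at most $1/r$.

In (3b), necessity holds because $R_n^\pi/\log n$ is continuous. Conversely, suppose continuous functions $g_n$ converge to $M$ on $S$. Then

$$S\cap\{M<q\}=\bigcup_{k,N}\bigcap_{n\ge N}\{\theta\in S:g_n(\theta)\le q-1/k\}$$

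is $\sigma$-compact. For $\theta\in S$, we have $\Delta_a>0$ and $K_a>r$ exactly when $M_a<\Delta_a/r$. This holds exactly when there are rationals $q$ and $q_b$, $b\ne a$, with

$$M<q,\qquad M_b>q_b\ \ (b\ne a),\qquad q-\sum_{b\ne a}q_b<\Delta_a/r.$$

Thus $S\cap\{\Delta_a>0,\ K_a>r\}$ is $\sigma$-compact, and Proposition 2 gives (3.2) on $S$.

Finally, by (2.3) and (2a), a UF policy is UM exactly when it attains the bound on $\{M>0\}$. This set is $\bigcup_a\{M_a>0\}$, which is $\sigma$-compact. So (3c) follows from (3b). ∎

**PROPOSITION 1.** *In the setting of Theorem 1(1) there are integers $4\le N_1<N_2<\cdots$ with the following property. If $\eta_k=N_{k+1}^{-2}$, then for every law $P$, every $k\ge2$ and $N_k\le n<N_{k+1}$,*

$$E_P^\pi T_n(a)\ge\frac{(1-1/k)\log n-\log2}{K^{(k)}(P)+(\log n)/n}-1.$$

*Proof.* Under each $\theta'\in A_k$, population $a$ is the only optimal one. Since $\pi$ is UF and $A_k$ is finite, we can choose the $N_k$ so that

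$$E^\pi_{\theta'}[n-T_n(a)]\le n^{1/k}\qquad(\theta'\in A_k,\ n\ge N_k).$$

We use the following inequality from [8]. If $I(P',Q)<\infty$ and $Z$ is a $[0,1]$-valued function of the first $n$ periods, then

$$I(P',Q)\,E_{P'}^\pi T_n(a)\ge\mathrm{kl}(E^\pi_{P'}Z,E^\pi_QZ).$$

Here $\mathrm{kl}$ is the information between Bernoulli laws, and $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$.

Take $Z=1-T_n(a)/n$ and $Q=P_{\theta'}$ with $\theta'\in A_k$, and write $\tau=E_{P'}^\pi T_n(a)$. For $n\ge N_k$,

$$\tau I(P',\theta')\ge(1-\tau/n)(1-1/k)\log n-\log2,$$

and therefore

$$\tau\,[I(P',\theta')+(\log n)/n]\ge(1-1/k)\log n-\log2.$$

If $n<N_{k+1}$ and $\|P'-P\|\le\eta_k$, then $E_P^\pi T_n(a)\ge\tau-1$ by (2.1). Optimize over $P'$ and $\theta'$. ∎

**PROPOSITION 2.** *Assume C1.*

(a) *For all sufficiently slow $s$, $R_n^{\pi^s}(\theta)=O(\log^4n)$ for every $\theta$. In particular, $\pi^s$ is UF.*

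(b) *Let $F\subset\Theta$ be $\sigma$-compact, with $K_a\ge r>0$ on $F$. For all sufficiently slow $s$, and every $\theta\in F$ at which $a$ is inferior,*

$$\limsup_nE_\theta^{\pi^s}T_n(a)/\log n\le1/r.$$

*Proof.* By Remark 2, in (b) we may assume that $F$ is compact and that $K_a>r$ on $F$.

For any population $b$, let $G_{bj}$ be the event that $\tilde Y_{bj}$ and the averages $j^{-1}\sum_{i\le j}h_l(Y_{bi})$, $l\le j$, are all within $j^{-1/8}$ of their expectations. By Hoeffding's inequality, $G_{bj}$ fails with probability at most $2(j+1)e^{-\sqrt j/2}$. So, for an absolute constant $C_0$,

$$\Pr(G_{bj}\text{ fails for some }j\ge J)\le C_0e^{-\sqrt J/4}.\tag{3.3}$$

*Step 1: the means.* For $\theta_b\in\Theta_b^{(k)}$, on $G_{bj}$,

$$|\tilde Y_{bj}-\mu_b|\le j^{-1/8}+\sup_{\theta'\in\Theta_b^{(k)}}\int(|y|-j^{1/8})^+dP_{\theta'}.$$

The right side tends to zero by Remark 3(b). Hence, for all sufficiently slow $s$, every $b$ and $\theta_b$, and all large $j$,

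$$\mu_b<\tilde Y_{bj}+1/s_j<\mu_b+2/s_j\quad\text{on }G_{bj}.\tag{3.4}$$

*Step 2: the alternatives.* This step is needed only for (b). The sets

$$\Gamma_k=\{(\theta,\theta')\in F\times\Theta_a^{(k)}:\mu_a(\theta')\ge\mu^*(\theta)+1/k\}$$

are compact and increase with $k$. The sets

$$O_j=\Big\{(\theta,\theta'):\max_{l\le j}\Big[\int h_l\,dP_{\theta_a}-\log\int e^{h_l}\,dP_{\theta'}\Big]>r+j^{-1/8}\Big\}$$

are open and increase with $j$. They cover each $\Gamma_k$, by (2.2) and because $K_a>r$ on $F$. By compactness, $\sigma_j=\max\{k\le j:\Gamma_k\subset O_j\}$ is defined for large $j$ and tends to infinity.

Suppose $s_j\le\sigma_j$, $\theta\in F$, and $G_{aj}$ occurs. Then $\Lambda_{aj}(\theta')>jr$ for every $\theta'\in\Theta_a^{(s_j)}$ with $\mu_a(\theta')\ge\mu^*+1/s_j$. Thus, for all sufficiently slow $s$, every $\theta\in F$ and all large $j$,

$$u_a(t,j)-1/s_j\le\mu^*\quad\text{on }G_{aj},\text{ whenever }jr\ge L_t.\tag{3.5}$$

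*Step 3: an optimal population.* Fix $\theta$, an inferior $a$ and an optimal $b$. Let $B_t$ be the event that $G_{bi}$ fails for some $i\ge\ell_t^4$, or that $\Lambda_{bi}(\theta_b)\ge L_t$ for some $i<\ell_t^4$. The variable $\exp\Lambda_{bi}(\theta_b)$ is a maximum of $i$ positive variables of mean one. Markov's inequality and (3.3) give

$$\Pr(B_t)\le C_0e^{-\ell_t^2/4}+\frac1{(t+3)\ell_t^2},$$

which is summable in $t$. For all large $t$,

$$U_b(t)\ge\mu^*-\Delta_a/2\quad\text{outside }B_t.\tag{3.6}$$

In the first case of (3.1) this is trivial, and in the third it follows from (3.4). In the second case the count $i$ exceeds $\ell_t^{1/2}$. So for large $t$ we have $\theta_b\in\Theta_b^{(s_i)}$, hence $u_b(t,i)\ge\mu^*$, and also $1/s_i\le\Delta_a/2$.

*Step 4: counting.* Let $H_j=G_{aj}\cap\bigcap_{i\ge j^{1/8}}G_{bi}$. By (3.3), $\sum_j\Pr(H_j\text{ fails})<\infty$.

Fix a large constant $j_0$, depending on $\theta$ and $s$. Call a selection of $a$ at time $t$, with $T_t(a)=j$, *exceptional* if $j<j_0$, if $B_t$ occurs, or if $H_j$ fails. Each time $t$ and each count $j$ belongs to at most one selection of $a$. So the expected number of exceptional selections is finite.

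Consider any other selection of $a$, and note that $t\ge j\ge j_0$. By (3.4) and (3.6),

$$\tilde Y_{aj}+1/s_j<\mu^*-\Delta_a/2\le U_b(t)\le U_a(t).\tag{3.7}$$

Hence $j<\ell_t^4$, which proves (a).

It also follows that $\ell_t^{1/2}>j^{1/8}$. So either $U_b(t)=\infty$ or $T_t(b)>j^{1/8}$, and in the latter case $H_j$ and (3.4) give $U_b(t)>\mu^*$. In both cases $U_a(t)>\mu^*$. By (3.7), either $j\le\ell_t^{1/2}$ or $u_a(t,j)-1/s_j>\mu^*$. If $\theta\in F$, the second possibility implies $j<L_t/r$, by (3.5). Therefore

$$E_\theta^{\pi^s}T_n(a)\le L_n/r+\ell_n^{1/2}+O(1),$$

which proves (b). ∎

## 4. APPLICATIONS OF THEOREM 1

### 4.1. Distributions with Bounded Noise

Let every $\Theta_a$ be the set $\mathcal N$ of laws $P$ with $P(|Y-\mu(P)|\le1)=1$, where $\mu(P)$ is the mean. Give $\mathcal N$ the Wasserstein metric of order one. The sets $\{P\in\mathcal N:|\mu(P)|\le k\}$ are compact, and C1 holds.

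For $P\in\mathcal N$ and $x>\mu(P)$ define

$$D(P,x)=\max_{0\le\lambda\le1}\int\log(1+\lambda(x-y))\,dP(y),\qquad w_k(P,x)=P(Y\le x-1+1/k).$$

On the support of $P$, the argument of the logarithm is at least $\min\{1,x-\mu(P)\}$. So $D$ is finite and jointly continuous. It is positive because the derivative in $\lambda$ at zero is $x-\mu(P)$. By Lemma 1 below, for inferior $a$,

$$K_a(\theta)=\begin{cases}D(\theta_a,\mu^*),&\text{if }w_k(\theta_a,\mu^*)=0\text{ for all large }k,\\ \infty,&\text{otherwise.}\end{cases}\tag{4.1}$$

In particular $M$ is finite. The next theorem shows that, for laws with bounded densities, every UF policy must also pay $1/D$ when the $w_k$ are positive but small enough.

**THEOREM 2.** *In the bounded noise model the following statements hold.*

(1) *Fix a UF policy $\pi$, a population $a$, and the laws of the other populations, with largest mean $x$. There are numbers $\eta_k>0$ with the following property. If $P\in\mathcal N$ has a bounded density, $\mu(P)<x$, and $w_k(P,x)\le\eta_k$ for all large $k$, then*

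$$\liminf_nE_P^\pi T_n(a)/\log n\ge1/D(P,x).$$

*If $w_k(P,x)\le\eta_k$ is assumed only for infinitely many $k$, the same bound holds for the upper limit.*

(2) *Conversely, let $\eta_k>0$ be arbitrary. For all sufficiently slow $s$, the policy $\pi^s$ is UF and, for every $\theta$ and every inferior $a$,*

$$\limsup_nE_\theta^{\pi^s}T_n(a)/\log n\le1/D(\theta_a,\mu^*).$$

*Moreover, this upper limit is zero whenever $w_k(\theta_a,\mu^*)\ge\eta_k$ for all large $k$.*

(3) *For every UF policy $\pi$ and every $C<\infty$ there is a $\theta$ with*

$$M(\theta)=0\quad\text{and}\quad\liminf_nR_n^\pi(\theta)/\log n>C.$$

*Hence no policy satisfies $R_n(\theta)=M(\theta)\log n+o(\log n)$ for all $\theta$.*

(4) *A UM policy exists if and only if $m=2$.*

*Proof.* (1) Let $\mathcal W$ be the set of continuous, strictly positive probability densities on $[-1,1]$ with mean zero. Let $f_1,f_2,\dots$ be dense in $\mathcal W$ for the uniform norm. Let $Q_{ik}\in\mathcal N$ have density $f_i(y-x-1/k)$, so that its mean is $x+1/k$. Take the $\eta_k$ given by Theorem 1(1) for $A_k=\{Q_{1k},\dots,Q_{kk}\}$.

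Let $P$ have bounded density $p$, and let $k\to\infty$ through the values with $w_k\le\eta_k$. Since $\eta_k\to0$, the law $P$ is concentrated on $(x-1,x+1)$. Let $P'_k$ be $P$ conditioned on $Y>x-1+1/k$. Then $\|P_k'-P\|=w_k\le\eta_k$. For fixed $i$ and $k\ge i$, bounded convergence gives

$$K^{(k)}(P)\le I(P'_k,Q_{ik})\longrightarrow\int p(y)\log\frac{p(y)}{f_i(y-x)}\,dy.$$

By Lemma 1(c) and the choice of the $f_i$, the infimum of these limits over $i$ is at most $D(P,x)$. Both claims now follow from Theorem 1(1).

(2) The sets $\{\Delta_a>0,\ D(\theta_a,\mu^*)>r\}$ are open, and $K_a>r$ on them by (4.1). By the portmanteau theorem, $w_k$ is jointly upper semicontinuous. So the set

$$\{\Delta_a>0,\ w_k(\theta_a,\mu^*)\ge\eta_k\text{ for all large }k\}$$

is $\sigma$-compact, and $K_a=\infty$ on it. Apply Proposition 2 to these sets for all $a$ and all rational $r>0$.

(3) Let all populations other than $a$ have the law $\delta_x$, and take $\eta_k$ from (1). Given $0<\Delta\le1/4$, choose a law $P$ with a bounded density that is symmetric about $x-\Delta$ and positive exactly on $(x-1,x+1-2\Delta)$. We also require variance at least $1/4$, and $w_k(P,x)\le\eta_k$ for all large $k$.

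Such a density can be built as a sum of symmetric pairs of smooth bumps. Put most of the mass near distance $5/8$ from the center, and let the weights decrease fast enough toward the endpoints. It can even be made $C^\infty$ on $\mathbb R$.

Then $P\in\mathcal N$ and every $w_k$ is positive, so $M(\theta)=0$ by (4.1). Since $\log(1+u)\le u-u^2/4$ for $-1<u\le1$,

$$D(P,x)\le\max_\lambda\,(\lambda\Delta-\lambda^2/16)\le4\Delta^2.$$

By (1), $\liminf_nR_n^\pi(\theta)/\log n\ge1/(4\Delta)$, which exceeds $C$ for small $\Delta$. A policy with $R_n=M\log n+o(\log n)$ everywhere would be UF, so none exists.

(4) If $m=2$ and $M(\theta)>0$, the inferior population has $K_a=D$. So the policies in (2) attain the bound on $\{M>0\}$ and are UM.

If $m\ge3$, let $\pi$ be UF. Repeat the construction in (3) with one of the other populations given the law $\delta_{x-1/2}$. Now $M(\theta)=1/(2\log(3/2))>0$, while $\liminf_nR_n^\pi(\theta)/\log n$ is as large as we please. By Theorem 1(2a), another UF policy attains $M(\theta)$ at this $\theta$. So $\pi$ is not UM. ∎

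*Remark 4.* Take $\eta_k\to0$ in part (2). Then $\pi^s$ attains the bound except possibly when the support of an inferior law begins exactly at $\mu^*-1$, with no atom there. At such a point the information equals $D$ at levels just below $\mu^*$ and is infinite at $\mu^*$. Thus the failure occurs at a jump of the kind discussed in the Introduction.

**LEMMA 1.** *Let $P\in\mathcal N$, let $z$ be the smallest point of its support, and let $x>\mu(P)$.*

(a) *If $\mu(P)<c\le z+1$, there is a $Q\in\mathcal N$ with mean $c$ and $I(P,Q)=D(P,c)$.*

(b) *The infimum of $I(P,Q)$ over $Q\in\mathcal N$ with $\mu(Q)>x$ is $D(P,x)$ if $z>x-1$, and $\infty$ otherwise.*

(c) *If $z\ge x-1$ and $P$ has a bounded density $p$, then*

$$\inf_{f\in\mathcal W}\int p(y)\log\frac{p(y)}{f(y-x)}\,dy\le D(P,x).$$

*Proof.* (a) We follow the duality of [9]. Let $\lambda\in(0,1]$ attain $D(P,c)$, and put $v=\int(1+\lambda(c-y))^{-1}dP$. The derivative of the objective at $\lambda$ is $(1-v)/\lambda$. It is nonnegative, and it vanishes unless $\lambda=1$. Hence

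$$Q(dy)=\frac{P(dy)}{1+\lambda(c-y)}+(1-v)\,\delta_{c+1}(dy)$$

is a probability law on $[c-1,c+1]$, and

$$\int(c-y)\,dQ=(1-v)/\lambda-(1-v)=0.$$

Since $P$ has no mass at $c+1$, we have $I(P,Q)=D(P,c)$.

(b) Let $Q\in\mathcal N$ have mean $c>x$. If $z\le x-1$, then $P(Y<c-1)>0=Q(Y<c-1)$, so $I(P,Q)=\infty$.

In all cases, for $0\le\lambda\le1$ the variable $1+\lambda(c-Y)$ is nonnegative with mean one under $Q$. Jensen's inequality then gives $I(P,Q)\ge D(P,c)\ge D(P,x)$. If $z>x-1$, let $c\downarrow x$ in (a) for the reverse inequality.

(c) Take $Q$ from (a) with $c=x$. It consists of a part with density $q$ and possibly an atom at $x+1$. Approximate $q$ in $L^1$ and replace the atom by a narrow spike. This gives continuous probability densities $q_i$ on $[x-1,x+1]$ that converge to $q$ almost everywhere and whose means tend to $x$.

Fix $0<\varepsilon<1$ and put

$$g_i(y)=(1-\varepsilon)q_i(y)+\varepsilon\big(\tfrac12+\beta_i(y-x)\big),$$

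where $\beta_i$ is chosen so that $g_i$ has mean $x$. Then $\beta_i\to0$. For large $i$ we have $g_i\ge\varepsilon/4$ and $g_i(x+\cdot)\in\mathcal W$, and the functions $p\log(p/g_i)$ are uniformly bounded above. Fatou's lemma gives

$$\limsup_i\int p\log(p/g_i)\le D(P,x)-\log(1-\varepsilon).$$

Let $\varepsilon\to0$. ∎

### 4.2. Symmetric Distributions on an Interval

Let every $\Theta_a$ consist of the laws on $[0,1]$ that are symmetric about their means. Fix a UF policy $\pi$, and let all populations other than $a$ be uniform on $[0,1]$. Apply Theorem 1(1), with $A_k$ consisting of the uniform law on $[1/(k+1),1]$.

Let $P$ have a bounded density $p$ that is symmetric about $1/4$ and positive exactly on $(0,1/2)$, with $P(Y\le1/(k+1))\le\eta_k$ for large $k$. A symmetric law with mean $c>1/2$ is supported in $[2c-1,1]$. So $K_a=\infty$ and $M(\theta)=0$.

On the other hand, conditioning $P$ on $Y>1/(k+1)$ shows that $\limsup_kK^{(k)}(P)\le\int p\log p<\infty$. Hence $\liminf_nR_n^\pi(\theta)/\log n>0$, and no policy attains the bound everywhere. The argument is unchanged if the model is restricted to laws with bounded densities.

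### 4.3. A Model with One Real Parameter

The following example lies in the dominated, finite-dimensional setting of [2]. In it the failure occurs for a whole interval of values of $\mu^*$.

Let $m=2$, and let population 1 be Bernoulli with mean $\theta_1\in(1/4,1/2)$. For $i\ge0$, let $Z_i$ be the compact set of sums of at most $i$ distinct numbers from $2^{-1},2^{-2},\dots$. Put $\varphi_0(t)=t$. For $i\ge1$ choose a $C^\infty$ function $\varphi_i:[0,1]\to[0,1]$ with zero set $Z_i$, whose first $i$ derivatives are bounded by 1.

Let $y_i=1/(i+4)$. Let $\nu$ give mass $1/4$ to $0$ and mass $2^{-i-3}$ to $y_i$ for each $i\ge0$. Fix $0<\gamma<1/2$ and take $\Theta_2=\{-1\}\cup[0,1]\cup\{2,3,\dots\}$, with the following laws.

1. For $t\in[0,1]$, $P_t$ gives mass $2^{-i-1}\varphi_i(t)$ to each $y_i$ and the rest to $0$.
2. For $k\ge2$, $P_k$ agrees with $\nu$ on $\{0,y_0,\dots,y_k\}$ and gives the rest of its mass to $1$.
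3. $P_{-1}=\gamma\nu+(1-\gamma/2)\delta_1$.

Conditions C1 and C2 hold, and the probability of each point is $C^\infty$ in $t\in[0,1]$. The laws of the first kind have means at most $1/4$ and satisfy $P_t\le4\nu$. The other laws have means above $1/2$.

**PROPOSITION 3.** *For every UF policy $\pi$ and every $\theta_1$, there is a dense set of $\theta_2\in[0,1]$ at which $0<M(\theta)<\infty$ and*

$$\liminf_n\frac{R_n^\pi(\theta)}{M(\theta)\log n}\ge\frac{\log(2/\gamma)}{\log4}>1.$$

*In particular, there is no UM policy.*

*Proof.* Apply Theorem 1(1) with $A_k=\{k\}$ for $k\ge2$. The function $\tau_k(t)=P_t\{y_i:i>k\}$ is continuous and vanishes on $Z_k$.

We construct $t=\sum_{i\ge1}2^{-n_i}$, choosing finitely many initial exponents $n_1<n_2<\cdots$ freely. Given the partial sum $t_k\in Z_k$, choose $n_{k+1}\ge n_k+2$ so large that $\tau_k\le\eta_k$ on $[t_k,t_k+2^{1-n_{k+1}}]$. The numbers $t$ obtained in this way are dense in $[0,1]$. They lie in no $Z_i$, and they satisfy $\tau_k(t)\le\eta_k$ for all large $k$.

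Conditioning $P_t$ on $\{0,y_0,\dots,y_k\}$ gives $\limsup_kK^{(k)}(P_t)\le\log4$. However, $P_t$ charges every $y_i$, so $I(P_t,P_k)=\infty$ for all $k\ge2$. Hence

$$K_2(\theta)=I(P_t,P_{-1})\in[\log(2/\gamma),\log(4/\gamma)].$$

The stated inequality follows from Theorem 1(1), and the last claim from Theorem 1(2a). ∎

*Remark 5.* The assumption of $\sigma$-compactness cannot be dropped from Theorem 1(3b). Delete $-1$ and $\bigcup_iZ_i$ from $\Theta_2$. Then $M$ is identically zero, and so continuous. The proof above still gives, for every UF policy, a $\theta$ with $\liminf_nR_n(\theta)/\log n>0$.

### 4.4. Restricted Discrete, Normal and Uniform Distributions

A jump in the information does not by itself prevent attainment. In each of the following models, $\pi^s$ attains the bound at every $\theta$ for all sufficiently slow $s$.

(1) The laws of population $a$ are concentrated on a known finite set, and $\Theta_a$ is any $F_\sigma$ subset of the closed simplex. On each relatively open face, $I(\cdot,\theta')$ is either finite and continuous or identically infinite. So C3 holds and Theorem 1(2b) applies. This includes Example 1 of [2], which Condition A1 excludes.

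(2) The laws are normal, and the pair (mean, variance) lies in any $F_\sigma$ subset of $\mathbb R\times(0,\infty)$. Again C3 holds. The unrestricted case was solved in [4].

(3) The laws are uniform on intervals $[u,v]\subset[0,1]$ with $u<v$. For an inferior population,

$$K_a(\theta)=\log\frac{2(\mu^*-u)}{v-u}\quad\text{if }2\mu^*-u<1,$$

and $K_a(\theta)=\infty$ otherwise. The set $\{\Delta_a>0,\ K_a\ge r\}$ is relatively closed in $\{\Delta_a>0\}$, so Proposition 2 applies. Uniform laws without the restriction to $[0,1]$ were treated in [5].

The information in (3) jumps at the same level as it does for symmetric laws. The difference is that a symmetric law can have arbitrarily little mass near the lower end of its support, whereas a uniform law cannot.
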